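\documentclass[pre,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Thermostatically Controlled Loads in a Shared Environment:\\ Anomalous Contraction and the Time of Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Fokker--Planck theory predicts that an ensemble of Thermostatically Controlled Loads (TCL) mixes and that its consumption settles to a constant. The prediction treats the devices as independent, although loads in one district see the same weather. We analyze shared noise for identical devices with linear thermal dynamics. Under bang-bang control and without private noise, shared white noise of any strength $\kappa>0$ collapses the whole ensemble onto one trajectory. The final rate of collapse is exactly the thermal rate $1/\tau$, whatever $\kappa$ is, while at $\kappa=0$ the rate is zero. As $\kappa\to0$, the time to collapse an ensemble spread over the whole cycle, multiplied by $\kappa$, converges in law to an explicit sum of independent exponential variables. This holds however fast the number of devices grows. We then add private noise of strength $\kappa'$ and Poisson switching at rate $r$. For weak noise and fast switching we find the fluctuations of consumption and its recovery from a perturbation. The fluctuations vanish if and only if $\kappa\ll\kappa'+r^{-2}$ in natural units.}

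\bigskip

Cycling loads are useful for demand response as long as their cycles stay out of step. Statistical models going back to \cite{MC} rely on noise to keep them so. Chertkov and Chernyak \cite{CC} studied random switching delays, derived the relaxation spectrum, and related it to the statistics of cycling. Later work added diversity of the loads \cite{MLC} and mean-field feedback \cite{MetC}. In these works all randomness is private to each device. Yet the noise in \cite{CC} stands for the environment, and part of the environment is shared. We ask whether the ensemble still mixes.

Device $i$ has temperature $x_i$ and level $\sigma_i$, equal to $1$ when it is {\bf on} and $0$ when it is {\bf off}. It obeys
\begin{equation}
dx_i=\frac{x_+-b\sigma_i-x_i}{\tau}\,dt+\sqrt{2\kappa}\,dW+\sqrt{2\kappa'}\,dW_i,\qquad b=x_+-x_-,
\label{model}
\end{equation}
where $W,W_1,W_2,\dots$ are independent Brownian motions. The comfort zone is $[x_\downarrow,x_\uparrow]$, with $x_-<x_\downarrow<x_\uparrow<x_+$. In the {\bf hard model} a device switches on upon reaching $x_\uparrow$ and off upon reaching $x_\downarrow$. In the {\bf soft model} it makes these switches at Poisson rate $r$, independently of the others, while it is beyond the corresponding threshold. We denote the hard model by $r=\infty$.

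A single device obeys the Fokker--Planck (FP) equation of \cite{CC} with diffusivity $\kappa+\kappa'$. That equation gives the consumption averaged over $W$, whereas the grid sees one realization of $W$. Our main results concern the latter. The first three are for the hard model with $\kappa'=0$.
\begin{itemize}
\item[(1)] A shared signal with unbounded difference quotients, of any amplitude, compresses the set of occupied temperatures to measure $O(e^{-t/\tau})$ (Theorem~\ref{t:rough}).
\item[(2)] For every $\kappa>0$, all devices from a bounded set of initial states lock together almost surely. The exponent is exactly $-1/\tau$ (Theorem~\ref{t:lock}).
\item[(3)] As $\kappa\to0$, the time of total collapse has an explicit limit law, for any finite or countable ensemble whose initial phases become dense in the cycle (Theorem~\ref{t:time}). For a narrow, centered comfort zone of width $w$, the mean of this law corresponds to the time $3w^2/(8\kappa)$.
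\item[(4)] When $\kappa$, $\kappa'$ and $1/r$ are small, the cycle-averaged second moments of consumption follow one explicit diffusion equation, uniformly in time (Theorem~\ref{t:soft}). This determines how much randomization keeps the consumption steady.
\end{itemize}

Synchronization by common noise is well known for smooth oscillators, where weak noise gives an exponent of order $\kappa$ \cite{TT}. See \cite{BM} for a common switching environment and \cite{FGS} for general criteria. A thermostat has a discontinuous phase response and is not covered by that exponent formula. Indeed, for integrate-and-fire oscillators, which are also discontinuous, Ref.~\cite{TT} reports intermittent phase slips. Result (2) shows that for thermostats the slips stop, and that the exponent does not vanish with the noise.

Several ingredients come from elsewhere. The averaged equation for a phase difference and its stationary solution were found for smooth oscillators in \cite{NAK}. We prove a version for switching devices, including the Poisson term. We use the mean-return-time phase of \cite{SP}, and the combination of local stability with global contraction used in \cite{FGS}. Coalescence is a known feature of rough one-dimensional flows \cite{Harris,GV} and of limits of monotone random circle maps \cite{NT}. The law in (3) is an analogue of the height of Kingman's coalescent \cite{Kingman}. The main difficulty here is that devices overtake one another, so two neighbors do not control the devices between them.

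Section~\ref{s:phase} introduces the phase and its weak-noise limit. Sections~\ref{s:hard} and \ref{s:time} treat the hard model, Section~\ref{s:soft} treats the soft model, and Section~\ref{s:end} concludes. Two lemmas are proved in the Appendices.

\section{Phase and the Two-Device Fokker--Planck Equation}
\label{s:phase}

Put $w=x_\uparrow-x_\downarrow$ and $v=\min(x_\downarrow-x_-,\,x_+-x_\uparrow)$. Let $\C$ be the set of hard-model states $(x,\sigma)$ with $x$ in the comfort zone. In proofs we set $\tau=1$. Constants $c,C>0$ depend only on the four temperatures unless stated otherwise.

Without noise, a hard-model device runs through $\C$ with period
\[
T=\tau\log\frac{(x_\uparrow-x_-)(x_+-x_\downarrow)}{(x_\downarrow-x_-)(x_+-x_\uparrow)}
\]
and is on for a fraction $p$ of the time. Let the phase $\phi$ be the time since it switched off. Let $Z(\phi)=1/\dot x$ and $\sigma(\phi)$ be the inverse velocity and the level along this cycle. With $\langle\cdot\rangle$ the average over a period, define
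\begin{gather}
A(\theta)=\big\langle (Z(\cdot+\theta)-Z)^2\big\rangle,\qquad
\Gamma(\theta)=\big\langle(\sigma(\cdot+\theta)-p)(\sigma-p)\big\rangle,\nonumber\\
D=\kappa'\langle Z^2\rangle+\frac{\gamma_\uparrow^2+\gamma_\downarrow^2}{2Tr^2},\qquad
\gamma_\uparrow=\frac{b}{x_\uparrow-x_-},\qquad \gamma_\downarrow=\frac{b}{x_+-x_\downarrow},\qquad
\mathcal L=(\kappa A(\theta)+2D)\,\partial_\theta^2 .
\label{defs}
\end{gather}
Since $Z$ has bounded variation, $A$ is Lipschitz. Since $Z$ has opposite signs on the two levels and is bounded away from zero, $A(\theta)\asymp{\rm dist}(\theta,T\mathbb Z)$.

To extend the phase off the cycle, count switches by an integer $k$, even on the off level. Let $x^{(k)}$ be $x_\downarrow$ for even $k$ and $x_\uparrow$ for odd $k$. Set $Z_0(x,k)=\tau/(x_+-b\sigma-x)$ within distance $v/2$ of the comfort zone, and extend it smoothly with compact support in $x$. Put
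\begin{equation}
\phi(x,k)=\phi_k+\int_{x^{(k)}}^xZ_0(y,k)\,dy,\qquad \phi_0=0,\qquad \phi_{k+1}=\phi(x^{(k+1)},k).
\label{phase}
\end{equation}
Then $\phi(x,k+2)=\phi(x,k)+T$. The small parameter is $\epsilon=\kappa+\kappa'+r^{-2}$, in units where $\tau=b=1$. It is comparable to $\kappa+D$.

\begin{lemma}
\label{l:limit}
Let $\epsilon\to0$ with $\kappa/\epsilon\to\bar\kappa$ and $D/\epsilon\to\bar D$. Start two devices within $o(1)$ of the comfort zone, with $\phi-\phi'\to\theta_0$.

(i) The process $s\mapsto(\phi-\phi')(s/\epsilon)$ converges in law, locally uniformly, to the diffusion with generator $\bar{\mathcal L}=(\bar\kappa A+2\bar D)\partial_\theta^2$ started at $\theta_0$.

(ii) Fix $s$. With probability $1-o(1)$, both devices stay within $o(1)$ of the comfort zone up to time $s/\epsilon$, and each satisfies $\phi(t+t')-\phi(t)=t'+o(1)$ uniformly in $t\le s/\epsilon$ and $0\le t'\le T$.

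(iii) A device started in $\C$ is within $o(1)$ of the comfort zone at time $t$ with probability $1-o(1)$, uniformly in $t\geq0$.
\end{lemma}

The proof is in Appendix~\ref{a:limit}.

\section{Hard Model: Contraction \& Locking}
\label{s:hard}

In this Section and the next, $r=\infty$ and $\kappa'=0$. Write $N=\sqrt{2\kappa}\,W$, and let $U$ solve $U(t)=N(t)-\int_0^tU$. Every device has $x=y+U$ with $\dot y=x_+-b\sigma-y$. The gap $\delta=x-x'$ between two devices obeys
\begin{equation}
\dot\delta=-\delta-b(\sigma-\sigma').
\label{gap}
\end{equation}
Gaps contract while the levels agree. Without noise, the intervals of disagreement restore exactly what was lost. A rough signal makes these intervals too short to do so.

\subsection{Contraction by a Rough Signal}

\begin{theorem}
\label{t:rough}
Replace $N$ by any continuous function with $N(0)=0$ and the following property: for almost every $t$, the quotients $(N(t)-N(s))/(t-s)$ are unbounded above and below as $s\uparrow t$. Then the set of temperatures reached at time $t$ from $\C$ has outer Lebesgue measure at most $2we^{-t/\tau}$.
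\end{theorem}

By the law of the iterated logarithm and Fubini's theorem, the hypothesis holds almost surely for fractional Brownian motion of any Hurst index in $(0,1)$ and any nonzero amplitude. For $N=0$ the reached set is the whole comfort zone at all times.

\begin{proof}
The quantity $z=e^t(y-x_++b\sigma)$ is constant between switches, and it changes by $\pm be^s$ at a switch at time $s$. A device that is off at time $q$ next switches at
\[
t_q(z)=\inf\{s\ge q:\ g(s)\le z\},\qquad g(s)=e^s(x_\uparrow-x_+-U(s)).
\]
The function $t_q$ is monotone. Its values up to time $t$ lie in the compact set of $s\in[q,t]$ where $g(s)=\min_{[q,s]}g$. At such points $s>q$ the left difference quotients of $g$ are nonpositive. Since $U-N$ is $C^1$, the hypothesis shows that this set is null. Switching off is symmetric. Thus a switch acts by $z\mapsto z\pm f(z)$, with $f$ monotone and taking values in a compact null set.

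Such a map does not increase outer measure. To see this, cover a set $B$ by disjoint intervals $I_i$ of total length at most $|B|+\alpha$. Cover the range of $f$ by disjoint intervals $J_j$ of total length at most $\alpha$. For fixed $j$, the oscillations of $f$ on the intervals $I_i\cap f^{-1}(J_j)$ sum to at most $|J_j|$. Hence the image of $B$ has outer measure at most $|B|+2\alpha$.

Partition $\C$ into countably many Borel sets according to the initial level, the number of switches up to time $t$, and a choice of rational times separating these switches. On each piece, $z(t)$ is obtained from $z(0)=x(0)+{\rm const}$ by a fixed composition of such maps, and $x(t)=e^{-t}z(t)+{\rm const}$. The lengths of the pieces sum to $2w$.
\end{proof}

\subsection{Locking}

\begin{lemma}
\label{l:lock}
For each $\kappa>0$ there are $h,C>0$ with the following property. Take any family of devices on one level, all within $d\in(0,h)$ of a reference member. There are a stopping time $\rho\le\infty$ and a process $R(t)\le h$ such that all members are within $R(t)$ of the reference for $t\le\rho$, $R(\rho)=h$ if $\rho<\infty$, and
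\begin{equation}
\E\sup_{t\le\rho}e^{t/2}R(t)\le Cd .
\label{sup}
\end{equation}
Up to time $\rho$ the members share a level, except during windows of length at most $2h/b$. In a window all members are within $Ch$ of one threshold, and each switches once if the window is completed. On $\{\rho=\infty\}$, $e^tR(t)$ is almost surely bounded. For $\kappa\le1$ one can take $h=c_0\kappa$, with $c_0\le1$ and $C$ independent of $\kappa$.
\end{lemma}

\begin{proof}
We will choose a large constant $L$, and then $h$ with $(L+5)h\le\min(w,v)/2$. Put $R(0)=d$. Let $\dot R=-R$ outside windows and $\dot R=b-R$ inside.

Suppose the family is off; the other case is symmetric. The $n$th window opens when the reference is first within $R$ of $x_\uparrow$. Let $R_n$ be the value of $R$ at that time. The window is completed when $N$ has risen by $2R_n$. It is aborted earlier if $R$ reaches $h$ or if $N$ falls by $Lh$. In that case we set $R=h$ and call the time $\rho$.

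Since $\dot R\ge b/2$, the length $S_n$ of the window is at most $2h/b$. The drift is at most $b$ in modulus, so all members stay within $(L+4)h$ of $x_\uparrow$. In particular none reaches $x_\downarrow$. Off members drift upward, so all are on at completion. By Eq.~(\ref{gap}), $R$ bounds the distance to the reference.

Condition on the past at the opening. The reflection principle gives
\begin{equation}
\Prob(S_n>s)\le 2R_n/\sqrt{\pi\kappa s},
\label{tail}
\end{equation}
so $\E S_n\le CR_n\sqrt{h/\kappa}$. The probability of a fall by $Lh$ is at most $2R_n/(Lh)$. Hence a window multiplies the conditional mean of $Y=e^{t/2}R$ by at most
\[
\Lambda=e^{h/b}\big(1+C\sqrt{h/\kappa}+2/L\big).
\]

Between two windows the reference travels at least $w/2$. With conditional probability at least $1/2$ this takes a time at least $c$. Here $c$ is independent of $h$ and $L$, and uniform for $\kappa\le1$. So this stage multiplies the conditional mean of $Y$ by at most $q=(1+e^{-c/2})/2<1$. Choose $L$ large, and then $h$ and $h/\kappa$ small, so that $q\Lambda<1$. The mean of $Y$ at the end of the $n$th window, counted as zero if that window never opens, is at most $\Lambda(q\Lambda)^{n-1}d$. Since $Y$ increases in windows and decreases outside them, summing gives Eq.~(\ref{sup}).

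The same bound gives $\sum_n\E\sqrt{R_n}<\infty$. By Eq.~(\ref{tail}), the conditional mean of $\min(S_n/R_n,1)$ is at most $C\sqrt{R_n/\kappa}$. Hence $\sum_nS_n/R_n<\infty$ almost surely. Finally, $e^tR$ is constant outside windows, and a completed window multiplies it by $1+b(e^{S_n}-1)/R_n$.
\end{proof}

\begin{theorem}
\label{t:lock}
Consider the hard model with $\kappa'=0$ and any $\kappa>0$.

(a) Start devices from all states in a bounded set. Almost surely, the diameter of their temperatures is $O(e^{-t/\tau})$, and they are all on the same level outside a set of times of finite total length.

(b) For any two distinct initial states, $e^{t/\tau}(x(t)-x'(t))$ converges almost surely to a finite nonzero limit.
\end{theorem}

\begin{proof}
(a) After a deterministic time, every device has $y\in[x_--b,x_++b]$. Suppose $U\ge x_\uparrow-x_-+b$ throughout a later interval of length $H$. Then all devices are on during that interval, and at its end their diameter is at most $3be^{-H}$. The Ornstein--Uhlenbeck process $U$ produces such an interval after every finite stopping time. For $H$ large, Lemma~\ref{l:lock} applied at the end of the interval gives $\rho=\infty$ with conditional probability at least $1/2$. If $\rho<\infty$, wait for another such interval. Almost surely one trial succeeds. Boundedness of $e^tR$ then gives the bound on the diameter, and also $\int e^t\mathbf 1_{\rm window}\,dt<\infty$.

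(b) The last integral and Eq.~(\ref{gap}) show that the limit exists. Next, the two states almost surely never coincide. Between consecutive switches, while the levels differ, $e^t\delta$ is a strictly monotone function determined at the start of that interval. It vanishes at no more than one predetermined instant, and the hitting time of a threshold has no atoms.

Consider the successive times at which the levels begin to differ. Let $g_n>0$ be the gap at the $n$th such time, and $S_n'$ the time to the next switch. As in Eq.~(\ref{tail}), the conditional mean of $\min(S_n'/g_n,1)$ is at most $C\sqrt{g_n/\kappa}$. During the successful trial there is one such time per window, so $\sum\sqrt{g_n}<\infty$. The conditional Borel--Cantelli lemma gives $\sum S_n'/g_n<\infty$. In that trial, the $n$th disagreement multiplies $e^t\delta$ by $1-b(e^{S_n'}-1)/g_n$. These factors are nonzero and their deviations from $1$ are summable, so their product is nonzero.
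\end{proof}

\section{Hard Model: Time of Collapse}
\label{s:time}

Theorem~\ref{t:lock} does not say when the collapse happens. Choose a tolerance $\eta=\eta(\kappa)\to0$ with $\kappa\log(1/\eta)\to0$. Let $t_{\rm sync}$ be the first time after which all temperatures stay within $\eta$ of each other forever. Let $0<\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of
\begin{equation}
-A(\theta)\psi''(\theta)=\lambda\psi(\theta),\qquad \psi(0)=\psi(T)=0 .
\label{eig}
\end{equation}

\begin{theorem}
\label{t:time}
Consider the hard model with $\kappa'=0$. For each $\kappa$, take a finite or countable ensemble started in $\C$. Suppose the largest gap between its initial phases on the cycle tends to zero as $\kappa\to0$. Then
\begin{equation}
\kappa\,t_{\rm sync}\ \Longrightarrow\ \mathcal T=\sum_{j\ge1}\frac{\e_j}{\lambda_j},\qquad
\E\,\mathcal T=\int_0^T\frac{\theta(T-\theta)}{T A(\theta)}\,d\theta<\infty,
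\label{law}
\end{equation}
where the $\e_j$ are independent standard exponential variables. Without the assumption on the gaps, one still has $\liminf\Prob(\kappa t_{\rm sync}\le s)\ge\Prob(\mathcal T\le s)$ for every $s$.
\end{theorem}

For a smooth phase response $A(\theta)$ would vanish quadratically, and the integral would diverge. Here it converges, and the time of collapse contains no logarithm of the number of devices.

As an example, take a narrow zone, $w\ll b$, centered between $x_-$ and $x_+$. To leading order the speeds are $\pm u$ with $u=2w/T$, and $A(\theta)=8\theta/(Tu^2)$ for $0\le\theta\le T/2$. Equation~(\ref{eig}) then gives $\lambda=j^2/w^2$, where $j$ runs over the positive zeros of the Bessel functions $J_0$ and $J_1$. The mean is $\E\mathcal T=3w^2/8$. If the same noise were private, the slowest mode would relax in time $w^2/(\pi^2\kappa)$. Total collapse takes on average about $3.7$ such relaxation times.

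\subsection{Lagrangian Dynamics of a Pair}

Replace $Z_0$ in Eq.~(\ref{phase}) by
\[
Z_\kappa(x,k)=(-1)^k\int_0^\infty\exp\big(-|x_+-b\sigma-x|\,y-\kappa y^2/2\big)\,dy ,
\]
and call the resulting phase $\Theta$. On hard-model states $Z_\kappa$ is bounded and solves $\kappa Z_\kappa'+(x_+-b\sigma-x)Z_\kappa=1$. Also, $\Theta$ is continuous at switches. It\^o's formula gives $d\Theta=dt+Z_\kappa\,dN$. For two devices, $\Delta=\Theta-\Theta'$ is therefore a continuous martingale.

Near the comfort zone $Z_\kappa=Z_0+O(\kappa)$, and $\Theta$ has period $T_\kappa=T+O(\kappa)$. So Lemma~\ref{l:limit}(i) applies to $\Delta$ as well. In the time $s=\kappa t$, the limit has generator $A\partial_\theta^2$.

Put $\ell=\kappa\log^2(1/\kappa)$. Call a device \emph{tame} if it is less than $\ell$ from the comfort zone. For a pair, let $\zeta$ be the first time either device is not tame. The pair is \emph{captured} when $k=k'$ and $|\delta|\le\kappa^3$. Let $\chi$ be the smaller of $\zeta$ and the capture time. Write $\Delta^-=\max(-\Delta,0)$.

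\begin{lemma}
\label{l:pair}
There is $a_0>0$ such that the following hold for small $\kappa$, every tame initial pair, and $0<t\le1/\kappa$.

(a) $\Prob(\chi>t)\le C(|\Delta(0)|+\kappa^{0.9})/(\kappa t)$.

(b) $\E\,\Delta^-(t'\wedge\chi)\le\Delta^-(0)+\kappa^{0.9}$ for every $t'\ge0$.

(c) If $0\le\Delta(0)\le a\le a_0$, the probability that $\Delta$ reaches $a$ or $\zeta$ occurs by time $t$ is at least $(\Delta(0)-\ell)/a-C\Delta(0)/(\kappa t)$.
\end{lemma}

The proof is in Appendix~\ref{a:pair}. Part (b) limits overtaking, and takes the place of monotonicity.

By Eq.~(\ref{sup}), with conditional probability $1-O(\kappa^2)$ a captured pair has $R\le he^{-t'/2}$ at all times $t'$ after capture. We then say that it \emph{stays locked}. In that case $|\Delta|\le C\kappa$ as long as the pair is tame.

\subsection{The Limit Law}

Let $q_a(s)$ be the probability that the diffusion with generator $A\partial_\theta^2$, started at $a\in(0,T)$, hits $T$ by time $s$. The points $0$ and $T$ are traps. We first show that
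\begin{equation}
\lim_{a\to0}\,(T/a)\,q_a(s)=\Prob(\mathcal T\le s).
\label{q}
\end{equation}

The Green kernel is $K(x,y)=\min(x,y)\,(T-\max(x,y))/T$, with respect to $dy/A(y)$. The mean exit time $\int K(a,y)\,dy/A(y)$ is bounded, and $T$ is hit with probability $a/T$. So $(T/a)q_a$ is the distribution function of the hitting time, given that $T$ is hit.

Let $\psi_\lambda$ solve $A\psi''=\lambda\psi$ with $\psi(0)=0$ and $\psi'(0)=1$. By optional stopping, the Laplace transform of this conditional law is $T\psi_\lambda(a)/(a\psi_\lambda(T))$. It tends to $T/\psi_\lambda(T)$ as $a\to0$. Iterating the integral equation for $\psi_\lambda$ gives
\[
\frac{\psi_\lambda(T)}{T}=1+\sum_{n\ge1}\lambda^n\int_{0<y_1<\dots<y_n<T}\frac{y_1(y_2-y_1)\cdots(T-y_n)}{T}\prod_{i=1}^n\frac{dy_i}{A(y_i)} .
\]
The fraction in the integrand equals $\det[K(y_i,y_j)]$. The series is thus the Fredholm determinant of the positive operator $K$ on $L^2(dy/A)$. This operator has eigenvalues $1/\lambda_j$, and its trace is the finite integral in Eq.~(\ref{law}). Hence the series equals $\prod_j(1+\lambda/\lambda_j)$. This proves Eq.~(\ref{q}) and the formula for the mean. The law of $\mathcal T$ has no atoms.

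\subsection{Proof of Theorem~\ref{t:time}}

\emph{Lower bound on $t_{\rm sync}$.} Pick $m$ devices whose initial phases converge to $jT/m$, $0\le j<m$. Close this chain with a copy of the first device whose count $k$ is raised by $2$. The $m$ successive phase differences sum to $T$ at all times.

Suppose $\kappa t_{\rm sync}\le s$, and put $t=s/\kappa+1$. By Eq.~(\ref{gap}), a disagreement of levels after time $t$ lasts at most $4\eta/b$. By Lemma~\ref{l:limit}(ii), outside an event of probability $o(1)$, each difference at time $t$ is therefore $o(1)$ modulo $T$. One of them must then be at least $T-o(1)$. Lemma~\ref{l:limit}(i) gives
\[
\limsup\Prob(\kappa t_{\rm sync}\le s)\le m\,q_{T/m}(s).
\]
Let $m\to\infty$ and use Eq.~(\ref{q}).

\emph{Upper bound on $t_{\rm sync}$.} We treat finite ensembles, with estimates independent of their size. The countable case follows by monotone convergence. Adding devices can only increase $t_{\rm sync}$, so we add them freely.

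Let $\G$ be the event that $|N(t)-N(t')|<v(t-t')+\ell$ for all $0\le t'\le t\le\kappa^{-2}$. For fixed $t'$ we have
\[
\Prob\Big(\sup_{t\ge t'}\,\big[|N(t)-N(t')|-v(t-t')\big]\ge\ell/3\Big)\le2e^{-v\ell/(3\kappa)} .
\]
A union bound over a grid of mesh $\kappa$ gives $\Prob(\G^c)\le\kappa^{10}$. Outside the comfort zone the drift points inward with speed at least $v$. So on $\G$, every device started in $\C$ at any time is tame until time $\kappa^{-2}$.

\emph{Step 1: reduction to few devices.} Order the devices on each initial level by temperature. Add devices so that the gaps $d_i$ between neighbors are less than $h$. We have $\sum d_i\le2w$. Put $t_1=\kappa^{-1/2}$ and
\[
f_i=\min\big(|\delta_i(t_1)|/\kappa^3,\,1\big).
\]
Apply Lemma~\ref{l:lock} to the $i$th pair of neighbors. Let $\rho_i$ be its stopping time, and $Y_i$ the supremum in Eq.~(\ref{sup}).

If $\rho_i>t_1/2$, then $f_i\le\kappa^{-3}e^{-t_1/4}Y_i$. The other case has probability at most $Cd_i/\kappa$. In that case $|\Delta(\rho_i)|\le C\kappa$. By Lemma~\ref{l:pair}(a), the conditional probability that $\G$ holds and the pair fails to be captured within time $t_1/4$ and stay locked is at most $C\kappa^{0.4}$. If it is captured in that time and stays locked, then $f_i\le\kappa$. Altogether,
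\[
\E\Big[\sum_if_i;\,\G\Big]\le C\kappa^{-0.6}\sum_id_i\le C\kappa^{-0.6}.
\]
So $\sum f_i\le\kappa^{-0.7}$ with probability $1-o(1)$.

Go through each of the two ordered lists, and start a new group whenever the accumulated $f_i$ reach $1$. Then split each group by its levels at time $t_1$. This gives $O(\kappa^{-0.7})$ groups, each on one level and of diameter at most $2\kappa^3$. Choose a representative of each. By Eq.~(\ref{sup}) and a union bound, with probability $1-o(1)$ every device stays within $he^{-(t-t_1)/2}$ of its representative for all $t\ge t_1$.

\emph{Step 2: one link takes the whole cycle.} Fix $s>0$ and small $a,\alpha,\beta>0$. Condition on the past at time $t_1$. Discarding an event of probability $o(1)$, we may assume that all devices are tame and that $\G^c$ has conditional probability at most $\kappa^5$.

Choose the counts $k$ of the representatives so that their phases $\Theta$ lie in $[0,T_\kappa)$. Sort them by phase, and close the chain as before. Add devices so that each link, that is each difference $\Delta_i$ of consecutive phases, starts in $[0,a]$. There are $m\le\kappa^{-0.8}$ links, and $\sum_i\Delta_i=T_\kappa$ at all times.

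Put $t_2=t_1+(s+\beta)/\kappa$, and let $J$ be the number of links with $\Delta_i(t_2)>T-\alpha$. Apply Lemma~\ref{l:pair}(c) with $t=\beta/\kappa$. From the time a link reaches $a$, apply Lemma~\ref{l:limit}(i). With probability at least $q_a(s)-o(1)$, the link then exceeds $T-\alpha$ after every elapsed time between $s/\kappa$ and $(s+\beta)/\kappa$. The error is uniform over tame states, by the sequential form of that Lemma. Summing over links and using $m\ell\to0$, we obtain
\begin{equation}
\E J\ge(T/a)\,q_a(s)\,(1-Ca/\beta)-o(1).
\label{EJ}
\end{equation}

Let $\Sigma=\sum_i\Delta_i^-(t_2)$. Let $\mathcal E$ be the event that $\G$ holds and every link that is captured stays locked. Then $\Prob(\mathcal E^c)\le\kappa^5+Cm\kappa^2$, and Lemma~\ref{l:pair}(b) gives
\[
\E[\Sigma;\mathcal E]\le m\kappa^{0.9}+Cm\kappa=o(1).
\]
Since $T_\kappa\ge J(T-\alpha)-\Sigma$, we have $(J-1)^+\le C\Sigma$. We also have $J\le m$ and $m\Prob(\mathcal E^c)=o(1)$. Hence $\E(J-1)^+=o(1)$. It follows that the probability of $\{J\ge1,\ \Sigma\le\alpha\}$ is at least the right side of Eq.~(\ref{EJ}).

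\emph{Step 3: the other links lock.} On this event, remove one link with $\Delta_i(t_2)>T-\alpha$. The remaining links connect all the representatives, and
\[
\sum_{j\ne i}|\Delta_j(t_2)|=T_\kappa-\Delta_i(t_2)+2\Sigma\le4\alpha .
\]
By Lemma~\ref{l:pair}(a), they are all captured by time $t_3=t_2+\beta/\kappa$ and stay locked, except with probability at most $C\alpha/\beta+o(1)$. The ensemble then has diameter at most $(m+2)he^{-(t-t_3)/2}$ for $t\ge t_3$. Since $(m+2)h\to0$, this gives $t_{\rm sync}\le t_3+2\log(1/\eta)$. Therefore
\[
\liminf\Prob(\kappa t_{\rm sync}\le s+3\beta)\ge(T/a)\,q_a(s)\,(1-Ca/\beta)-C\alpha/\beta .
\]
Let $\alpha\to0$ and then $a\to0$, and use Eq.~(\ref{q}). As $s$ and $\beta$ are arbitrary and $\mathcal T$ has no atoms, the theorem follows. \qed

\section{Soft Model: Fluctuations \& Recovery}
\label{s:soft}

We now allow $\kappa'\ge0$ and $r\le\infty$. Consider an infinite ensemble whose initial states are independent with law $\mu$ on $\C$. Given $W$ the devices are independent, so the fraction that is on equals $n_\mu(t)=\Prob(\sigma(t)=1\,|\,W)$. We identify $\C$ with the circle of phases. A bar over a function of $t$ denotes its average over $[t,t+T]$.

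\begin{theorem}
\label{t:soft}
Let two infinite ensembles with initial laws $\mu,\nu$ on $\C$ be driven by the same $W$. As $\epsilon\to0$, uniformly in $t\ge0$, $\mu$ and $\nu$,
\begin{equation}
\overline{\E\big[(n_\mu-p)(n_\nu-p)\big]}(t)=\iint\big(e^{t\mathcal L}\Gamma\big)(\theta-\theta')\,\mu(d\theta)\,\nu(d\theta')+o(1).
\label{two}
\end{equation}
As $t\to\infty$, the double integral tends to
\begin{equation}
V=\int_0^T\frac{\Gamma(\theta)\,d\theta}{\kappa A(\theta)+2D}\bigg/\int_0^T\frac{d\theta}{\kappa A(\theta)+2D},
\label{V}
\end{equation}
where $V=p(1-p)$ if $D=0$. The number $V$ is a continuous function of $\kappa/D\in[0,\infty]$ that vanishes only at $0$. Thus, as $\epsilon\to0$, the long-time fluctuations of consumption vanish if and only if $\kappa/D\to0$.
\end{theorem}

\begin{proof}
By conditional independence, the left side of Eq.~(\ref{two}) is the integral against $\mu\otimes\nu$ of $Q(t)=\overline{\E[(\sigma-p)(\sigma'-p)]}(t)$ for two devices. It suffices to consider sequences along which $\kappa/\epsilon$, $D/\epsilon$ and the initial phase difference converge, and $\epsilon t\to s\in[0,\infty]$.

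Suppose $s<\infty$. Lemma~\ref{l:limit}(ii) gives $Q(t)=\E\,\Gamma((\phi-\phi')(t))+o(1)$, and by part (i) this tends to $e^{s\bar{\mathcal L}}\Gamma(\theta_0)$. The diffusion generated by $\mathcal L/\epsilon$ has the same limit, by the criterion stated in Appendix~\ref{a:limit}.

Suppose $s=\infty$. As $s'\to\infty$, $e^{s'\bar{\mathcal L}}\Gamma$ tends uniformly to a constant. Indeed, for $\bar D>0$ the diffusion on the circle is nondegenerate, and for $\bar D=0$ it is trapped at $0$ in bounded mean time. Apply the Markov property at time $t-s'/\epsilon$, using Lemma~\ref{l:limit}(iii) and the case of finite $s$. Letting $s'\to\infty$ shows that $Q(t)$ and $e^{t\mathcal L}\Gamma$ both tend to that constant.

For $D>0$ the invariant density of $\mathcal L$ is proportional to $1/(\kappa A+2D)$, which gives Eq.~(\ref{V}). It is uniform at $\kappa/D=0$. It concentrates at $0$ as $\kappa/D\to\infty$, because $\int d\theta/A$ diverges there. This proves continuity.

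For $0<\kappa/D<\infty$, expand the density as a geometric series in $\langle Z\,Z(\cdot+\theta)\rangle$, whose Fourier coefficients are $|\hat Z_j|^2$. All Fourier coefficients of the density are then nonnegative. The first is positive, since $Z$ has minimal period $T$, so that the indices with $\hat Z_j\ne0$ generate $\mathbb Z$. Also $\hat\Gamma_j\ge0$ and $\hat\Gamma_1=\sin^2(\pi p)/\pi^2>0$. Parseval's identity gives $V>0$.
\end{proof}

Equation~(\ref{two}) also describes recovery from a demand response event. Let $\mu$ be the perturbed law and $\nu$ the unperturbed one. By bilinearity, the cycle average of $\E(n_\mu-n_\nu)^2$ is given by the same integral with $\mu-\nu$ in both places. Mean-square recovery is therefore governed by the two-device operator $\mathcal L$.

For the narrow centered zone, Eq.~(\ref{V}) becomes
\[
V=\frac14+\frac1{2\varrho}-\frac1{2\log(1+\varrho)},\qquad \varrho=\frac{2\kappa}{u^2D}.
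\]
In the hard model $\varrho=2\kappa/\kappa'$. If one tenth of the noise variance is shared, then $\sqrt V\approx0.091$. This is $18\%$ of the mean consumption, and it does not decrease as the total noise tends to zero.

\section{Conclusions \& Path Forward}
\label{s:end}

Whether noise mixes an ensemble of identical thermostats depends on whether the noise is shared, and the one-device FP equation cannot tell the difference. Purely shared noise collapses a bang-bang ensemble, at a final rate that stays finite as the noise vanishes. This resembles the dissipative anomaly of turbulence, and it gives a concrete link to the turbulent transport models mentioned in \cite{CC}. For an aggregator, Theorem~\ref{t:soft} gives the Poisson rate a second role. Besides speeding up recovery, it must supply the private randomness that offsets the weather. When private noise is negligible, steady consumption requires $r\ll\kappa^{-1/2}$ in natural units.

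All our results concern identical devices, and Theorems~\ref{t:time} and \ref{t:soft} are limits without error rates. The next questions are how diversity of the loads \cite{MLC} competes with shared noise, and whether Theorems~\ref{t:lock} and \ref{t:time} extend to the other rough signals of Theorem~\ref{t:rough}.

\appendix

\section{Details of the Weak-Noise Limit}
\label{a:limit}

We prove Lemma~\ref{l:limit} with the following case of \cite[Ch.~7, Thm.~4.1]{EK}. Let $f\ge0$ be bounded and Lipschitz, so that the diffusion with generator $f\partial^2$ is unique \cite{YW}. Let $X_n$ be square-integrable martingales with $X_n(0)\to\theta_0$. Suppose that on bounded time intervals the largest jump of $X_n$ tends to zero in $L^2$, the largest jump of its predictable bracket $\langle X_n\rangle$ tends to zero in $L^1$, and $\langle X_n\rangle_s-2\int_0^sf(X_n)$ tends to zero uniformly in probability. Then $X_n$ converges in law to that diffusion.

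\emph{Tours.} Here $N$ denotes the total noise acting on one device. An \emph{arrival} is the first time in an off period at which $x\ge x_\uparrow$, or the first time in an on period at which $x\le x_\downarrow$. At each arrival, reveal a fresh standard exponential variable $\e$. The device switches once it has spent time $\e/r$ beyond the threshold. The \emph{tours} between successive arrivals at $x_\uparrow$ are independent and identically distributed. Let $T_n$ be their durations.

The moments of $T_n$ are bounded uniformly for small $\epsilon$. To see this, write $x=y+U$ from the start of the tour, so that $y\in[x_-,x_+]$. On a time block of suitable fixed length where $|U|\le v/4$, the tour ends with conditional probability at least $1/2$. Since $U$ is a small multiple of a fixed Ornstein--Uhlenbeck process, the number of blocks needed has a uniform exponential tail.

Call a tour \emph{regular} if the noise accumulated from its start stays below $\epsilon^{0.4}$ in modulus for time $T+1$, and both of its variables $\e$ are at most $\epsilon^{-0.1}$. A tour is irregular with probability smaller than any power of $\epsilon$. A regular tour follows the deterministic cycle with errors $O(\epsilon^{0.4})$ in temperature and timing. The initial incomplete tour likewise has errors $o(1)$. This proves (ii).

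The expected number of tours starting in a unit time interval is bounded. So a given time lies in an irregular tour with probability at most $C\,\E[1+T_1;\,{\rm irregular}]+o(1)=o(1)$. This proves (iii).

\emph{Phase jumps.} Consider the switch following an arrival at $x_\uparrow$ in a regular tour, and put $u=x_+-x_\uparrow$. The switch occurs after time $\e/r+B$, where $B$ is the time spent back below $x_\uparrow$. Restarting $N$ at the arrival, $B$ is at most the last time at which $N(t)+vt/2\le0$. By scaling, $B=O(\epsilon)$ in $L^2$. The delay is $O(\epsilon^{0.4})$, and the noise over such a time is $O(\epsilon^{0.7})$ in $L^2$. Hence the switch occurs at $x_\uparrow+z$, with $z=u\e/r+O(\epsilon^{0.7})$ in $L^2$. By Eq.~(\ref{phase}) the phase jumps by
\[
-z\Big(\frac1{x_+-x_\uparrow}+\frac1{x_\uparrow-x_-}\Big)+O(z^2)=-\gamma_\uparrow\,\e/r+O(\epsilon^{0.7}).
\]
At $x_\downarrow$ the same holds with $\gamma_\downarrow$.

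\emph{Martingale approximation.} Over a tour the phase increases by exactly $T$. It\^o's formula gives
\[
T_n=T-\int_{\rm tour}Z_0\,dN+(\gamma_\uparrow\e+\gamma_\downarrow\e')/r+\xi_n,\qquad \|\xi_n\|_2=O(\epsilon^{0.7}),
\]
with $\xi_n$ independent and identically distributed. Irregular tours are negligible here, by the moment bounds and H\"older's inequality. Define the martingale
\[
M(t)=\int_0^tZ_0\,dN-\sum_{{\rm arrivals}\,\le\,t}\gamma\,(\e-1)/r ,
\]
where $\gamma$ is $\gamma_\uparrow$ or $\gamma_\downarrow$ according to the threshold. Then $T_n-\E T_n$ equals $\xi_n-\E\xi_n$ minus the increment of $M$ over the tour. By Kolmogorov's inequality, the partial sums of $\xi_n-\E\xi_n$ over $O(1/\epsilon)$ tours are uniformly $o(1)$ in probability.

Put $\omega=T/\E T_n$, which tends to $1$. Summing over tours and interpolating within them, we get
\[
\phi(t)=\phi(0)+\omega t+M(t)+o(1),
\]
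uniformly in $t\le s/\epsilon$, in probability. The constant $\omega$ is the same for both devices. Hence $\phi-\phi'=\theta_0+M-M'+o(1)$.

Let $Z_0$ and $\tilde Z_0$ denote the values of the response along the two trajectories. The bracket of $M-M'$ is
\[
\int\big[2\kappa(Z_0-\tilde Z_0)^2+2\kappa'(Z_0^2+\tilde Z_0^2)\big]dt+\sum_{\rm arrivals}\gamma^2/r^2 ,
\]
with the sum over arrivals of both devices. By (ii), a time block of length $T$ contributes $2T\kappa A(\phi-\phi')+4T\kappa'\langle Z^2\rangle+o(\epsilon)$ to the integral. Each device arrives at each threshold $t/T+o(1/\epsilon)$ times by time $t\le s/\epsilon$. So the bracket equals $2\int(\kappa A(\phi-\phi')+2D)\,dt+o(1)$.

The jumps of the bracket are $O(\epsilon)$. The fourth powers of the jumps of $M-M'$ have expected sum $O(\epsilon)$. The criterion above now gives (i). \qed

\section{Details of the Pair Estimates}
\label{a:pair}

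We prove Lemma~\ref{l:pair}. Let $I=\mathbf 1\{\sigma\ne\sigma'\}$. On tame states $|Z_\kappa|$ is bounded above and below, and its sign is set by the level. This gives the following facts for tame pairs with $|\Delta|\le a_0$, if $a_0$ is small.
\begin{itemize}
\item $|k-k'|\le1$ and $|\delta|\le C(|\Delta|+\ell)$.
\item If $k=k'$, then $|\Delta|\asymp|\delta|$.
\item If $k=k'+1$, then $\Delta\ge-C\ell$.
\end{itemize}
From the martingale representation of $\Delta$ and from Eq.~(\ref{gap}), we also have
\begin{equation}
\frac{d\langle\Delta\rangle}{dt}\ge c\kappa I,\qquad \frac{d|\delta|}{dt}\le-|\delta|+bI .
\label{bal}
\end{equation}

\subsection{Descent to the Scale $\ell$}

Since $|\Delta|\le C|\delta|+a_0I$, Eqs.~(\ref{bal}) imply
\[
\frac{d\langle\Delta\rangle}{dt}\ge c_1\kappa\frac{d|\delta|}{dt}+c_2\kappa\big(|\delta|+|\Delta|\big)
\]
for some $c_1,c_2>0$. Let $\ell<\Delta(0)\le a\le a_0$, and stop when $\Delta$ leaves $(\ell,a)$ or at time $\zeta$. For $t'\le t$ put
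\[
F=\exp\big(-\lambda\Delta-\tfrac12c_1\kappa\lambda^2|\delta|\big),\qquad
\lambda(t')=\frac1{\ell+c_3\kappa(t-t')},\qquad c_3=\frac{c_2}{2(1+c_1)} .
\]
Then $\dot\lambda=c_3\kappa\lambda^2$ and $\kappa\lambda\le1$. The drift of $F$, divided by $F$, is at least
\[
\big(\tfrac12c_2\kappa\lambda^2-\dot\lambda\big)\Delta+\big(\tfrac12c_2\kappa\lambda^2-c_1\kappa\lambda\dot\lambda\big)|\delta|\ \ge\ 0 .
\]
So the stopped process is a submartingale bounded by $1$. If it has not stopped by time $t$, then $F(t)\le1/e$. Using $|\delta(0)|\le C\Delta(0)$, we get
\begin{equation}
\Prob(\text{not stopped by time }t)\le C\,(1-F(0))\le C\Delta(0)/(\kappa t).
\label{surv}
\end{equation}

Optional stopping for $\Delta$ gives
\[
\Delta(0)\le\ell+a\,\Prob(\Delta\text{ reaches }a\text{, or }\zeta\text{ occurs, by time }t)+a\,\Prob(\text{not stopped by time }t).
\]
This proves (c), which is trivial for $\Delta(0)\le\ell$. Next take $a=a_0$. Exit through $a_0$ has probability at most $\Delta(0)/a_0$. By symmetry, every tame pair therefore satisfies, for $t\le1/\kappa$,
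\begin{equation}
\Prob(\zeta>t\text{ and }|\Delta|>\ell\text{ on }[0,t])\le C|\Delta(0)|/(\kappa t).
\label{desc}
\end{equation}
For $|\Delta(0)|>a_0$ this bound is trivial.

\subsection{Capture}

Put $L_\kappa=\log(1/\kappa)$, $H=L_\kappa^6$ and $g=\kappa\sqrt{L_\kappa}$. We claim that there is a constant $K$ with the following property. From any tame pair with $|\Delta|\le\ell$, with probability at least $p_\kappa=\exp(-C\sqrt{L_\kappa})$, the time $\chi$ occurs before time $H$ and before $|\Delta|$ reaches $K\ell$. Since $\zeta$ counts as success, we may assume tameness throughout.

\emph{From $\ell$ to $g$.} An \emph{accident} occurs if a device switches and then, before its next switch, goes a distance $g$ outside the comfort zone past the threshold where it switched. After a switch at $x_\uparrow$, the process $\exp(v(x-x_\uparrow)/\kappa)$ is a supermartingale until the next switch. The other threshold is symmetric. So each switch leads to an accident with conditional probability at most $e^{-vg/\kappa}$.

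Let $\nu$ be the first time at which one of the following happens: $k=k'$ and $|\delta|\le g$; $|\Delta|=K\ell$; an accident; $\zeta$.

Until the first time $\nu_0$ with $k=k'$, the difference $k-k'$ is constant, so $\Delta$ is bounded on one known side by $C\ell$. The same is true on $[\nu_0,\nu]$. Indeed, suppose $\Delta(\nu_0)>0$. Then the first device switches first. When the second one switches, either $\Delta>0$ again, or the first is outside the zone by less than $g$, in which case $\nu$ occurs. Hence $\Delta\ge-C\ell$ on $[\nu_0,\nu]$. Optional stopping on the two intervals gives $\E|\Delta(\nu)|\le C\ell$, with $C$ independent of $K$. Fix $K$ so that $\Prob(|\Delta(\nu)|=K\ell)\le1/4$.

Before $\nu$, either $I=1$ or $|\delta|>g$. Equations~(\ref{bal}) and $\E\langle\Delta\rangle_\nu\le K^2\ell^2$ give
\[
g\,\E\nu\le|\delta(0)|+(b+g)\,\E\int_0^\nu I\,dt\le C\ell^2/\kappa ,
\]
so $\E\nu\le CL_\kappa^4$. Since $\Theta-t$ is a martingale, the expected number of switches up to $\nu$ is at most $C(1+\E\nu)$. The probability of an accident by time $\nu$ is thus at most $CL_\kappa^4e^{-v\sqrt{L_\kappa}}=o(1)$. So with probability at least $1/2$, by time $L_\kappa^5$ either $\zeta$ occurs, or $k=k'$ and $|\delta|\le g$, without $|\Delta|$ reaching $K\ell$.

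\emph{From $g$ to a small multiple of $\kappa$.} Wait until the leading device reaches its threshold, say $x_\uparrow$. The wait has bounded mean, and the gap shrinks to some $g'\le g$. Restart time and $N$ there, and put $u=x_+-x_\uparrow$. For a small constant $\beta$, consider the event
\[
|N(t)-(b-u)t|\le\beta\kappa\qquad\text{for all }t\le2g/b .
\]
Rescale time and space by $\kappa$. The event becomes a tube of fixed width around a line of fixed slope, over a time $2\sqrt{L_\kappa}/b$. By the Cameron--Martin formula and the small-ball estimate for Brownian motion, its probability is at least $\exp(-C_\beta\sqrt{L_\kappa})$.

On this event the follower is at $x_\uparrow-g'+bt+O(\beta\kappa+g^2)$ until it switches. Since $g^2=o(\kappa)$, it switches at a time $S=g'/b+O(\beta\kappa)$. By Eq.~(\ref{gap}), the new gap is
\[
\big|g'e^{-S}-b(1-e^{-S})\big|=O(\beta\kappa).
\]
Throughout this stage $|\Delta|\le Cg<\ell$.

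\emph{From $\beta\kappa$ to capture.} Fix $\beta$ so small that Eq.~(\ref{sup}) gives $\sup e^{t/2}R<h$ with probability at least $1/2$. On this event $\rho=\infty$ and $|\Delta|\le C\kappa$, and capture occurs within time $4L_\kappa+1$. This proves the claim.

\subsection{Repeated Attempts}

An \emph{attempt} begins when $|\Delta|\le\ell$. It ends at $\chi$, or when $|\Delta|=K\ell$, or after time $H$, whichever comes first. After a failed attempt, the next begins as soon as $|\Delta|\le\ell$. By the claim and the strong Markov property, the number of attempts is dominated by a geometric variable with mean $1/p_\kappa=\kappa^{-o(1)}$.

Between attempts $\Delta$ does not vanish, so $\Delta^-$ evolves as a martingale. During an attempt $\Delta^-$ grows by at most $K\ell$. Hence
\[
\E\Delta^-(t'\wedge\chi)\le\Delta^-(0)+K\ell/p_\kappa ,
\]
which gives (b).

For (a), put $n=\lceil L_\kappa/p_\kappa\rceil=\kappa^{-o(1)}$. More than $n$ attempts occur with probability at most $\kappa$. If $t<3nH$, the bound in (a) exceeds $1$. Otherwise $n$ attempts take a total time at most $t/3$. Apply Eq.~(\ref{desc}) with time $t/3$ to the wait before the first attempt, and with time $t/(3n)$ to each later wait. This gives
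\[
\Prob(\chi>t)\le\kappa+C\,\frac{|\Delta(0)|+n^2K\ell}{\kappa t}.
\]
Since $n^2K\ell=\kappa^{1-o(1)}$ and $\kappa t\le1$, part (a) follows. \qed

\end{document}
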